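# Critical Separation Two: A Sharp Limit on Multi-Scale Consistency for Mass-Stable Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built on resolvents or heat kernels are known to treat a graph and its coarse-grained version almost alike when the scale separation $S=\lambda_1(\Delta_{\rm high})/\lambda_{\max}(\Delta_{\rm reg})$ is very large. We determine how much separation this multi-scale consistency needs. We consider connected undirected graphs of unit total mass with bounded features. We allow every *mass-stable* model, meaning that its output extends continuously to vanishing node weights, as that of ResolvNet does. For these models the critical separation is exactly two, at both the node level and the graph level.

For $1\le S<2$, the worst-case coarse-graining error is at least $(2-S)/22$ times the model's response to a doubling of edge weights, however well connected the clusters are. If the error vanishes at some $S<2$, the model sees only the mean input feature. Conversely, every uniformly continuous function on graphs with bounded edge weights and node weights bounded below extends to a mass-stable model whose error is zero once $\lambda_1(\Delta_{\rm high})\ge 2\lambda_{\max}(\Delta_{\rm reg})+\text{const}$. This extension need not be efficiently computable. For graph-level models that are merely continuous, the critical separation is one.

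## 1 Introduction

One object can often be described by several graphs, and a graph neural network should give these descriptions similar features. Transferability theory provides such guarantees for graphs that discretize a common space (Levie et al., 2021) or a common graphon (Ruiz et al., 2020).

Building on Koke (2023), Koke et al. (2023) studied a different change of description: collapsing strongly connected clusters into single nodes. They split the Laplacian into a cluster part $\Delta_{\rm high}$ and a remainder $\Delta_{\rm reg}$, and call a graph multi-scale if the ratio $S$ above exceeds one. For their ResolvNet architecture they give an error bound of order $1/S$. Later work extends the operator convergence to directed graphs (Koke, 2026a,b) and the architecture to Laplace-transform propagation (Koke et al., 2026).

These are upper bounds for particular propagation schemes, and they give small errors only for very strong clusters. They leave open whether a better architecture could be consistent on *all* multi-scale graphs. We know of no earlier lower bound on the required separation that is independent of the architecture.

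We show that there is an obstruction and that it ends exactly at $S=2$. Below this value, moving a negligible amount of node weight can decide whether a bottleneck edge survives coarse-graining. A model that is insensitive to such moves must agree with both outcomes. Repeating the argument forces it to ignore the edges. The result is similar in spirit to Kleinberg's (2002) impossibility theorem for clustering, though the axioms and proofs are unrelated.

**Contributions:** We prove that mass-stable models consistent at any separation below two depend only on the mean input feature, with an explicit error bound (Theorem 3.3). The bound persists when consistency is tested only on unweighted fine graphs (Theorem 3.4). At separation two, consistent mass-stable models can reproduce any uniformly continuous target on a bounded family of graphs (Theorem 4.1). For Lipschitz graph-level targets that depend on the edges, the best achievable error is of exact order $(2-S)_+$ for $S\ge1$ (Corollary 4.2). Finally, mass stability cannot be weakened to continuity (Theorem 5.1).

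## 2 Scale Separation and Consistency Error

### 2.1 Collapsing Clusters

A *graph* $G=(W,\mu,X)$ on a finite node set $V$ consists of:

- a symmetric non-negative weight matrix $W$ with zero diagonal and connected support;
- node weights, or *masses*, $\mu_i>0$ with $\sum_i\mu_i=1$;
- features $X_i\in[-1,1]^F$.

With degree matrix $D$ and $M=\operatorname{diag}(\mu)$, the Laplacian $\Delta=M^{-1}(D-W)$ is self-adjoint on $\ell^2(\mu)$. Dividing $W$ and $\mu$ by the same number does not change $\Delta$, so unit mass is a normalization. In particular, an *unweighted* graph on $N$ nodes has all masses and all non-zero edge weights equal to $1/N$.

Two examples show the effect behind our results. Both use the path on nodes $1,2,3,4$ with edge weights $4,3,4$. The outer nodes have mass close to $1/2$, and $\eta$ is small.

**Example I. Collapsing Strong Edges:** Let $\mu_2=\eta^2$ and $\mu_3=\eta$. The first edge has non-zero Laplacian eigenvalue about $4/\eta^2$, while the rest of the graph has largest eigenvalue about $3/\eta^2$. So the first edge can be collapsed at separation about $4/3$. The same then holds for the last edge. Only the edge of weight $3$ survives.

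**Example II. Collapsing a Weak Edge:** Let $\mu_2=\mu_3=\eta$. Now the middle edge has eigenvalue $6/\eta$, against about $4/\eta$ for the outer edges. It can be collapsed at separation about $3/2$, and only the edge of weight $3$ disappears.

Both graphs are multi-scale, and they differ by an arbitrarily small amount of mass.

**Definition 2.1.** A *collapse* $G\to\underline G$ is given by a partition of $V$ into connected clusters, not all singletons. Edges inside clusters form $W_{\rm high}$ and the others form $W_{\rm reg}$. We write
$$a=\lambda_{\max}(\Delta_{\rm reg}),\qquad b=\lambda_1(\Delta_{\rm high}),$$
where $\lambda_1$ is the smallest non-zero eigenvalue. The *separation* is $b/a\in(0,\infty]$. The nodes of $\underline G$ are the clusters. Masses are summed, as are edge weights between distinct clusters, and the features are $J^\downarrow X$. Here $J^\downarrow$ takes $\mu$-weighted cluster averages, and $J^\uparrow$ copies the value of a cluster to its nodes.

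This is the coarse-graining of Koke et al. (2023), with self-loops discarded. They also allow regular edges inside clusters. Moving these to $W_{\rm high}$ preserves $\underline G$, does not increase $a$ and does not decrease $b$, so we lose nothing by excluding them.

### 2.2 Consistency at Finite Separation

A *graph-level model* is any isomorphism-invariant map $G\mapsto\Psi(G)\in\mathbb R^p$. Its error on a collapse is $\|\Psi(G)-\Psi(\underline G)\|$. A *node-level model* is any equivariant map $G\mapsto\Psi(G)\in\mathbb R^{V\times p}$. Its error is $\|\Psi(G)-J^\uparrow\Psi(\underline G)\|$, with node-level norms always taken in $\ell^2(\mu)$. Statements about "models" cover both levels.

**Definition 2.2.** The *consistency error* of a model at separation $S$ is
$$\varepsilon_\Psi(S)=\lim_{\theta\to\infty}\ \sup\{\text{error on }G\to\underline G:\ b\ge Sa,\ b\ge\theta\}.$$
The model is *$S$-consistent* if $\varepsilon_\Psi(S)=0$. Its *edge sensitivity* is
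$$\sigma(\Psi)=\sup\{\|\Psi(W,\mu,X)-\Psi(W',\mu,X)\|:\ W\le W'\le 2W\text{ entrywise}\}.$$

The cutoff $\theta$ lets a model resolve clusters up to any fixed connectivity without penalty. This makes lower bounds on $\varepsilon_\Psi$ stronger. Errors must be compared with a quantity like $\sigma$, since constant models are perfectly consistent.

### 2.3 Mass Stability

**Definition 2.3.** A model is *mass-stable* if, for each fixed $W$, the map $(\mu,X)\mapsto\Psi(W,\mu,X)$ extends continuously to probability vectors $\mu$ with zero entries. At the node level we ask this of $M^{1/2}\Psi$.

No uniformity in $W$ or in the graph size is required. Light nodes may also influence the output. The condition only says that the exact values of their tiny masses should not matter.

Continuous networks that do not use masses, such as GCN (Kipf & Welling, 2017), are mass-stable. So are the known multi-scale architectures. Call $\Psi$ a *diffusion network* if each layer computes the new feature of node $i$ as a continuous function of $X_i$ and finitely many sums
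$$\sum_jP_{ij}\,\phi(X_i,X_j),\qquad P=\int_{(0,\infty)}e^{-t\Delta}\,d\nu(t),$$
with $\phi$ continuous and $\nu$ a finite signed measure. A graph-level output must be a continuous function of sums $\sum_i\mu_i\phi(X_i)$. This class contains ResolvNet. With such a readout, it also contains the resolvent and heat-kernel networks of Koke et al. (2026). Appendix C shows that diffusion networks are mass-stable.

## 3 The Obstruction below Separation Two

### 3.1 Massless Paths

Fix a graph $G$ and orient its edges. A *word* is a finite sequence $(r_1,\dots,r_k)$ of positive numbers, which we think of as resistances. Given a family $r$ of words, one per edge, form $G[r]$ by replacing each edge with a path of weights $1/r_1,\dots,1/r_k$. The new nodes have mass zero and feature zero.

A mass-stable model has a well-defined value $\Psi(G[r])$. At the node level, this symbol denotes the rows at the original nodes. One-letter words give ordinary graphs.

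Set $r_0=r_{k+1}=0$, and call the letter $r_j$ *removable* if
$$S\,r_j<r_{j-1}+r_{j+1}.\tag{1}$$

**Lemma 3.1.** Let $\Psi$ be mass-stable. If $r'$ arises from $r$ by deleting at most one removable letter from each word, then $\|\Psi(G[r])-\Psi(G[r'])\|\le\varepsilon_\Psi(S)$.

Rule (1) explains the number two. For $S\ge2$ a largest letter is never removable, so the weakest edge of a path survives. For $S<2$ this invariant is lost. An *insertion* below means the reverse of deleting a removable letter.

**Lemma 3.2.** Let $1\le S<2$ and $m=\lfloor 2/(2-S)\rfloor+1$. For every $\rho\in[1,2]$, the word $(1)$ can be turned into $(\rho)$ by $4m-1$ insertions followed by $4m-1$ deletions of removable letters.

### 3.2 The Lower Bound

Applying these lemmas to all edges at once gives our main result.

**Theorem 3.3.** Every mass-stable model satisfies
$$\varepsilon_\Psi(S)\ \ge\ \frac{2-S}{22}\,\sigma(\Psi)\qquad(1\le S<2).$$
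If it is $S$-consistent for some $S<2$, its output depends only on $\sum_i\mu_iX_i$. At the node level, all nodes then receive the same output.

The proofs are in Appendix A. The constant does not depend on graph size, width or depth.

The fine graphs in the proof have very unequal masses, but this can be avoided. Let $\varepsilon^{\rm unw}_\Psi$ be the consistency error with $G$ restricted to unweighted graphs. Let $\sigma_{\mathbb Q}$ be the sensitivity restricted to rational $W,W',\mu$. Appendix B proves:

**Theorem 3.4.** Every mass-stable model satisfies $\varepsilon^{\rm unw}_\Psi(S)\ge\frac{2-S}{44}\,\sigma_{\mathbb Q}(\Psi)$ for $1\le S<2$.

### 3.3 Two Series Laws

Lemma 3.1 also shows why diffusion networks do not reach the threshold, and how a model that reaches it must behave.

**Proposition 3.5.**

(a) For a diffusion network, $\Psi(G[r])$ depends on each word only through its sum. Consequently $\varepsilon_\Psi(S)\ge\sigma(\Psi)/(S+1)$ for all $S>0$.

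(b) For a mass-stable $2$-consistent model, replacing a word $(x)$ by $(y,x)$ with $y<x$ does not change $\Psi(G[r])$.

The proof is in Appendix C. By (a), no edge-sensitive ResolvNet improves on the order $1/S$. By (b), a critical model must let the weaker of two edges in series decide. Minimum cuts behave this way, so we build our models from cuts.

## 4 Consistency Guarantees at Separation Two

For an integer $n\ge2$, let $\mathcal K_n$ be the set of graphs with all masses at least $1/n$ and total edge weight at most $n$. These graphs have at most $n$ nodes, and every graph lies in some $\mathcal K_n$. A *target* is a model defined only on $\mathcal K_n$ that is uniformly continuous in $(W,\mu,X)$ on each node set. Put $\tau=2n^2+6n+5$.

**Theorem 4.1.** Every node-level or graph-level target on $\mathcal K_n$ is the restriction of a mass-stable $2$-consistent model defined on all graphs. This model has error exactly zero on every collapse with
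$$\lambda_1(\Delta_{\rm high})\ \ge\ 2\,\lambda_{\max}(\Delta_{\rm reg})+2\tau.\tag{2}$$

The factor $2$ in front of $\lambda_{\max}$ is optimal by Theorem 3.3. The additive term has the optimal order $n^2$. Indeed, the graph with masses $1/n$ and $1-1/n$ and one edge of weight $n$ collapses to a point with $a=0$ and $b>n^2$, and a target may distinguish these two members of $\mathcal K_n$.

**Graph Level:** The construction in Appendix D uses optimal values of metric labeling problems (Kleinberg & Tardos, 2002), with a penalty on label classes of small mass. These values resemble the ground state energies of Borgs et al. (2012). We show that they are invariant under collapses satisfying (2). As in max filtering (Cahill et al., 2022), they also determine each graph in $\mathcal K_n$ up to isomorphism.

That cut objectives keep well-connected clusters intact is a familiar mechanism (Padberg & Rinaldi, 1990; Sun et al., 2021). The closest result is that of Boedihardjo et al. (2021): a partition minimizes the ratio cut among partitions with as many parts if its clusters have spectral gap at least twice the largest external degree, and this factor is sharp. Their sharpness concerns one objective, whereas Theorem 3.3 concerns all mass-stable models.

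Our construction also matches the lower bound below the threshold.

**Corollary 4.2.** Let $h$ be a Lipschitz graph-level target that distinguishes two graphs differing only in their edge weights. There are constants $c_h,C_h>0$ such that for all $S\ge1$,
$$c_h(2-S)_+\ \le\ \inf\{\varepsilon_\Psi(S):\Psi\text{ mass-stable},\ \Psi|_{\mathcal K_n}=h\}\ \le\ C_h(2-S)_+.$$

**Node Level:** We reduce this case to the graph level by adding a feature channel and solving a concave program over it. This gives the same threshold. We do not obtain the linear upper bound of Corollary 4.2 at the node level.

## 5 The Role of Mass Stability

Call a model *continuous* if it is continuous in $(W,\mu,X)$ on each node set, for strictly positive masses. Appendix E shows that this property leads to a different threshold.

**Theorem 5.1.** For graph-level models the following hold.

(a) For $0<S<1$, every model satisfies $\varepsilon_\Psi(S)\ge\frac{1-S}{4}\,\sigma(\Psi)$.

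(b) For $S>1$, every target is the restriction of a continuous $S$-consistent model.

So between separations one and two, expressive consistent models exist. By Theorem 3.3, each of them fails to be mass-stable.

## 6 Conclusion

For mass-stable models, consistency at any separation below two leaves only functions of the mean feature. Consistency at separation two allows every uniformly continuous target on $\mathcal K_n$. The guarantees of ResolvNet can thus be improved to zero error on collapses satisfying (2), but no non-trivial mass-stable model is consistent on all multi-scale graphs.

Our lower bounds are worst-case statements. Our universal models involve combinatorial optimization, and we leave open whether they can be made efficient. We also leave open the case $S=1$ of Theorem 5.1.

## A Proof of Theorem 3.3

### A.1 Spectral Estimates

Recall that $\langle f,\Delta f\rangle=\sum_{\{i,j\}}W_{ij}(f_i-f_j)^2$. For a collapse, put $\kappa_i=\mu_i^{-1}\sum_j(W_{\rm reg})_{ij}$. Then
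$$\max_i\kappa_i\ \le\ a\ \le\ \max_{\{i,j\}\text{ regular}}(\kappa_i+\kappa_j).\tag{3}$$
The first inequality follows by testing on indicators of nodes. The second is a weighted form of the bound of Anderson & Morley (1985). To obtain it, multiply
$$(f_i-f_j)^2\le(\kappa_i+\kappa_j)\,(f_i^2/\kappa_i+f_j^2/\kappa_j)$$
by $W_{ij}$ and sum over regular edges.

The spectral gap of a single edge is $W_{ij}(1/\mu_i+1/\mu_j)$. A star with center $v$ has spectral gap at least
$$\min_{i\text{ leaf}}W_{vi}/\mu_i,\tag{4}$$
because $\sum_i\mu_i(f_i-f_v)^2\ge\|f\|^2$ whenever $f$ has mean zero on the star.

### A.2 Proof of Lemma 3.1

Assume some letter is deleted, and mark the edges of the deleted letters. Call a new node *light* if it lies on a marked edge. A light node has exactly one other edge, whose letter $x$ is a neighbor of the deleted letter.

For small $\eta>0$, turn $G[r]$ into a graph $G_\eta$ by assigning masses as follows:

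- a light node receives $\eta^2/x$;
- every other new node receives $\eta$;
- the original masses are multiplied by a common factor, tending to one, that restores unit total mass.

Collapse the connected components of the marked edges. A word with a removable letter has at least two letters, and each path has at most one marked edge. Hence each non-singleton cluster is either a pair of light nodes or a star with an original center and light leaves.

Let $S'>S$ be the least value of $(r_{j-1}+r_{j+1})/r_j$ over the deleted letters. A pair has gap $\eta^{-2}(r_{j-1}+r_{j+1})/r_j$. For a leaf of a star, $W_{vi}/\mu_i$ equals the same expression, with one neighbor equal to zero. So $b\ge S'\eta^{-2}$ by (4).

Light nodes have $\kappa_i=\eta^{-2}$, and all other nodes have $\kappa_i=O(\eta^{-1})$. No regular edge joins two light nodes. With (3) we therefore have
$$b\ge S'\eta^{-2},\qquad a\le\eta^{-2}+O(\eta^{-1}).\tag{5}$$
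Thus $b\ge Sa$ for small $\eta$, and $b\to\infty$. The errors of these collapses have limit superior at most $\varepsilon_\Psi(S)$.

The graphs $G_\eta$ and $\underline{G_\eta}$ have exactly the edge weights of $G[r]$ and $G[r']$, respectively. Their masses and features converge to those of $G[r]$ and $G[r']$. Mass stability now gives the claim at the graph level. At the node level, restrict the error to the original nodes. They lie in distinct clusters, and both their masses and those of their clusters tend to $\mu_v>0$, so the same limit applies. ∎

### A.3 Proof of Lemma 3.2

Set $\beta_j=j/m$ for $0\le j\le m$, and $\beta_j=1+(\rho-1)(j-m)/m$ for $m\le j\le2m$. This sequence is non-decreasing with steps at most $1/m$. With $y=\max(1,\beta_j)$ and $2-S>2/m$, we get for $1\le j\le2m$
$$S\beta_j\le\beta_j+y-(2-S)y<\beta_j+y-\frac2m\le\beta_{j-1}+\max(1,\beta_{j-1}).\tag{6}$$

Start from $(1)$. Insert $\beta_1,\dots,\beta_m$ in this order, each directly to the left of the initial letter. Then insert $\beta_1,\dots,\beta_{m-1}$, each directly to its right. Each new letter $\beta_j$ has neighbors $\beta_{j-1}$ and $1$, so it is removable by (6). The word is now $(\beta_1,\dots,\beta_m,\beta_m,\dots,\beta_1)$.

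For $j=m+1,\dots,2m$, insert two copies of $\beta_j$ in the middle, one after the other. Both neighbors of each copy are at least $\beta_{j-1}\ge1$, so (6) applies again. After $4m-1$ insertions in total, the word is
$$(\beta_1,\dots,\beta_{2m},\beta_{2m},\dots,\beta_1).$$

Keep one copy of $\beta_{2m}=\rho$ and delete the other $4m-1$ letters from the middle outwards. When $\beta_j$ is deleted, its neighbors are $\beta_{j-1}$ and $\rho\ge\max(1,\beta_{j-1})$. It is removable by (6). ∎

### A.4 Completing the Proof

Let $W\le W'\le2W$. Rule (1) is invariant under scaling a word. On each edge $e$, apply Lemma 3.2 with $\rho=W'_e/W_e$, scaled by $1/W'_e$. This turns $(1/W'_e)$ into $(1/W_e)$.

The pattern of insertions and deletions is the same on all edges, so the steps can be performed simultaneously. Lemma 3.1 gives
$$\|\Psi(W,\mu,X)-\Psi(W',\mu,X)\|\le(8m-2)\,\varepsilon_\Psi(S)\le\frac{22}{2-S}\,\varepsilon_\Psi(S).$$

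Now suppose $\varepsilon_\Psi(S)=0$ for some $S<2$. Since $\varepsilon_\Psi$ is non-increasing, we may assume $S\ge1$. Then $\Psi(W,\mu,X)=\Psi(2^kW,\mu,X)$ for all $k$. If there are at least two nodes, collapsing the latter graph to a point has $a=0$ and $b=2^k\lambda_1(\Delta)\to\infty$. Hence $\Psi(G)$ equals the output on the one-node graph with feature $\sum_i\mu_iX_i$, copied to all nodes in the node-level case. ∎

## B Proof of Theorem 3.4

For rational $W,W',\mu$ and rational $\eta$, the graphs $G_\eta$ used above have rational weights. We construct an unweighted graph $\widehat G$ that collapses both to $G_\eta$ and to $\underline{G_\eta}$. Both collapses will have separation at least $S$ and $b\ge S\eta^{-2}$. Since $J^\uparrow$ is an isometry, the triangle inequality then gives Lemma 3.1 with $2\varepsilon^{\rm unw}_\Psi(S)$ in place of $\varepsilon_\Psi(S)$. The theorem follows as in Appendix A.4.

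Write $W,\mu,X$ for the data of $G_\eta$, and let $N$ be large and sufficiently divisible. Replace node $i$ by a clique $B_i$ of $N\mu_i$ nodes with feature $X_i$.

For an edge $\{i,j\}$, put $p=\lceil W_{ij}/\mu_i\rceil$ and $q=\lceil W_{ij}/\mu_j\rceil$. Add $NW_{ij}/(pq)$ node-disjoint complete bipartite graphs, each with $q$ nodes in $B_i$ and $p$ nodes in $B_j$. They fit because $NW_{ij}/p\le N\mu_i$ and $NW_{ij}/q\le N\mu_j$. Together they have $NW_{ij}$ edges.

**First collapse:** Collapsing the cliques gives $G_\eta$. The spectral gap is $N\mu_{\min}$. By (3), the Laplacian of the edges between cliques has norm at most some $A$ independent of $N$. So this collapse is as required for large $N$.

**Second collapse:** For each cluster of $G_\eta$, collapse the union of its cliques. This gives $\underline{G_\eta}$. A node of $B_i$ has at most $\kappa_i+O(1)$ regular edges, uniformly in $N$ and $\eta$. Hence the bound on $a$ in (5) still holds.

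To bound the gap, let $f$ have mean zero on each cluster. Write $f=g+h$, where $g$ is constant on cliques and $h$ has mean zero on cliques. Fix $\delta>0$ with $(1-\delta)S'>S$. Apply $(x+y)^2\ge(1-\delta)x^2-y^2/\delta$ on the edges between cliques of the same cluster. This yields
$$\langle f,\widehat\Delta_{\rm high}f\rangle\ge(1-\delta)S'\eta^{-2}\|g\|^2+(N\mu_{\min}-A/\delta)\|h\|^2.$$
For large $N$, the gap is at least $(1-\delta)S'\eta^{-2}$. Taking first $\eta$ small and then $N$ large completes the proof. ∎

## C Diffusion Networks and Proof of Proposition 3.5

**Mass stability:** Since $W$ is connected, $D-W+M$ is positive definite for every probability vector $\mu$, including those with zero entries. So $B=(D-W+M)^{-1}$ is continuous on the closed simplex. So is the symmetric matrix $T=M^{1/2}BM^{1/2}$, whose spectrum lies in $[0,1]$.

For positive masses, $(\Delta+I)^{-1}=M^{-1/2}TM^{1/2}$. Therefore
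$$e^{-t\Delta}=BM^{1/2}\,\psi_t(T)\,M^{1/2},\qquad\psi_t(x)=x^{-1}e^{-t(1/x-1)},\quad\psi_t(0)=0.\tag{7}$$
For $t>0$, the function $\psi_t$ is continuous on $[0,1]$, so (7) extends continuously to the closed simplex. The entries of $e^{-t\Delta}$ lie in $[0,1]$. By dominated convergence, each propagation matrix $P$ extends continuously too, and hence so does the network.

**Part (a):** On $G[r]$, the columns of (7) at massless nodes vanish. These nodes thus send no messages, and they do not enter the readout.

The block of (7) on the original nodes depends on the words only through the corresponding block of $B$. That block is the inverse of a Schur complement. Eliminating the interior of a path produces an edge of weight $1/\sum_jr_j$, so only the sums matter.

Let $m=\lfloor S\rfloor+1$ and suppose $W\le W'\le(1+1/m)W$. On each edge with $W_e<W'_e$, use the word $(1/W_e-1/W'_e,\ 1/W'_e)$. Its sum is $1/W_e$, and its first letter is removable because $S/m<1$. By Lemma 3.1, the outputs for $W$ and $W'$ differ by at most $\varepsilon_\Psi(S)$. Linear interpolation joins any $W\le W'\le2W$ in $m\le S+1$ such steps.

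**Part (b):** By scaling, assume $x=1$. Choose $k$ with $y(k+3)/(k+1)<1$, and set $\alpha_j=jy/(k+1)$. Insert $\alpha_1,\dots,\alpha_{k-1},y$ in this order, each directly to the left of $1$. Then delete $\alpha_{k-1},\dots,\alpha_1$. All steps obey (1) with $S=2$, since
$$2\alpha_j-\alpha_{j-1}<y<1\quad(1\le j<k),\qquad 2y-\alpha_{k-1}<1.$$
By Lemma 3.1, no step changes the output. ∎

## D Proof of Theorem 4.1 and Corollary 4.2

We treat each output coordinate separately, so targets are scalar. Targets are bounded, being uniformly continuous on bounded subsets of Euclidean spaces.

### D.1 Labeling Energies

Let $k\le n$. For a labeling $f:V\to\{1,\dots,k\}$, let $q_G(f)$ be the vector listing
$$w_{st}=\sum_{f_i=s,\,f_j=t}W_{ij}\quad(s<t),\qquad m_s=\sum_{f_i=s}\mu_i,\qquad y_s=\frac1F\sum_{f_i=s}\mu_iX_i.$$
Put $K=n(2n+6)$, so that $\tau=K+5$. For a vector $c$ with all entries in $[1,1+1/n]$, define
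$$E_{k,c}(G)=\min_f\Big[\langle c,q_G(f)\rangle+K\sum_{s=1}^k(1/n-m_s)_+\Big],$$
$$\varrho(G,G')=\sup_{k,c}|E_{k,c}(G)-E_{k,c}(G')|.$$

Write the bracket as $\sum_{\{i,j\}}W_{ij}\,d(f_i,f_j)+U(f)$. Here $d(s,t)=d(t,s)$ is the coefficient of $w_{st}$, and $d(s,s)=0$. We need three facts.

1. The function $d$ is a metric, since its non-zero values lie in $[1,2]$.
2. There are vectors $\phi_s$ with $d(s,t)=\|\phi_s-\phi_t\|^2$. Indeed, the matrix with entries $(1-d(s,t))/2$ is diagonally dominant with positive diagonal, so it is a Gram matrix.
3. We have $-1\le U\le K+4$, and relabeling nodes of total mass $t$ increases $U$ by at most $\tau t$. Indeed, node $i$ contributes $\mu_i$ times a number in $[-1,4]$ to the linear part. The penalty lies in $[0,K]$ and increases by at most $Kt$.

A constant labeling has no edge energy. By fact 3, all $E_{k,c}$ therefore lie in $[-1,K+4]$, and an optimal labeling has edge energy at most $\tau$. In particular, $\varrho$ is a finite pseudometric.

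**Lemma D.1.** Every collapse satisfies $\varrho(G,\underline G)\le\tau\,\big(2(a+\tau)/b-1\big)_+$.

*Proof.* Fix $k$ and $c$. Labelings of $\underline G$ correspond to labelings of $G$ that are constant on clusters, with the same vector $q$. Hence $E_{k,c}(G)\le E_{k,c}(\underline G)$.

For the other direction, let $f$ be optimal on $G$, and let $Z\le\tau$ be its energy on edges inside clusters. In each cluster $C$, choose a node $j$ with probability $\mu_j/\mu(C)$ and give all of $C$ the label $f_j$. Call the resulting labeling $g$. Then
$$Q:=\mathbb E\sum_i\mu_i\,d(f_i,g_i)=\sum_C\frac1{\mu(C)}\sum_{i,j\in C}\mu_i\mu_j\|\phi_{f_i}-\phi_{f_j}\|^2\le\frac{2Z}b.$$
The inequality holds because the middle expression is twice the squared $\ell^2(\mu)$-distance of $\phi\circ f$ from its cluster averages.

Passing from $f$ to $g$ removes the energy $Z$. By the triangle inequality for $d$ and the first bound in (3), the energy on regular edges rises by at most $aQ$ in expectation. The expected relabeled mass is at most $Q$, so $U$ rises by at most $\tau Q$ in expectation. Thus
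$$E_{k,c}(\underline G)-E_{k,c}(G)\le(a+\tau)Q-Z\le\big(2(a+\tau)/b-1\big)Z.\qquad∎$$

For $G,G'\in\mathcal K_n$ with the same number of nodes, let $\operatorname{dist}(G,G')$ be the minimum of $\|q_G(f)-q_{G'}(f')\|_\infty$ over bijective labelings $f,f'$, truncated at $1$. For different numbers of nodes, set $\operatorname{dist}(G,G')=1$.

**Lemma D.2.** On $\mathcal K_n$ we have $\operatorname{dist}\le L\varrho$, where $L=4n(n!)^2$.

*Proof.* On a $k$-node graph in $\mathcal K_n$, a bijective labeling has no penalty and has energy at most $2n+4$. On any graph, a labeling that misses a label has energy at least $K/n-1=2n+5$. If $G$ and $G'$ have different sizes, taking $k$ to be the larger size gives $\varrho\ge1$.

If both have $k$ nodes, their optimal labelings are bijective. So for each $c$,
$$E_{k,c}(G)-E_{k,c}(G')=\langle c,v\rangle$$
for one of at most $(n!)^2$ fixed vectors $v=q_G(f)-q_{G'}(f')$. Each satisfies $\|v\|_\infty\ge\delta:=\operatorname{dist}(G,G')$, and we may assume $\delta>0$.

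Choose $c$ uniformly from its cube, and condition on all coordinates except one where $|v|$ is largest. This shows $\Pr(|\langle c,v\rangle|<\delta/L)\le2n/L$. By a union bound, some $c$ avoids all these events. ∎

### D.2 Graph Level

Let $h$ be a target. Since masses are at least $1/n$, the data $(W,\mu,X)$ are Lipschitz functions of $q_G(f)$ for bijective $f$. So $h$ is bounded and uniformly continuous with respect to $\operatorname{dist}$. It therefore has a continuous, concave, non-decreasing modulus of continuity $\omega$ with $\omega(0)=0$. If $h$ is Lipschitz, $\omega$ can be taken linear.

Following McShane (1934), set
$$\Psi(G)=\inf_{G'\in\mathcal K_n}\big[h(G')+\omega(L\varrho(G,G'))\big].$$
By Lemma D.2, $\Psi=h$ on $\mathcal K_n$. By subadditivity of $\omega$, all graphs satisfy $|\Psi(G)-\Psi(G')|\le\omega(L\varrho(G,G'))$.

For graphs on a common node set, comparing the energies of each labeling gives
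$$\varrho(G,G')\le2\sum_{\{i,j\}}|W_{ij}-W'_{ij}|+(K+2)\sum_i|\mu_i-\mu_i'|+2\sum_i\|\mu_iX_i-\mu_i'X_i'\|_\infty.$$
So $\Psi$ is uniformly continuous in $(W,\mu,X)$, and in particular mass-stable.

By Lemma D.1, the error of a collapse is at most
$$\delta(a,b):=\omega\Big(L\tau\big(2(a+\tau)/b-1\big)_+\Big).\tag{8}$$
This vanishes under (2). It also gives $\varepsilon_\Psi(S)\le\omega\big(L\tau(2/S-1)_+\big)$, so $\Psi$ is $2$-consistent.

### D.3 Node Level

Scale the target so that $h(G)\in[-1,1]^V$. Add a feature channel $Y\in[-1,1]^V$. Then $(G,Y)\mapsto\langle Y,h(G)\rangle_{\ell^2(\mu)}$ is a graph-level target. Let $\Psi(G,Y)$ be its extension from Appendix D.2.

For a continuous function $u$ on a cube, let $\operatorname{env}u$ be the infimum of its affine majorants. It is concave and upper semicontinuous, and $u\mapsto\operatorname{env}u$ is $1$-Lipschitz in the supremum norm. Define
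$$\Phi(G)=\operatorname*{arg\,max}_{Y\in[-1,1]^V}\Big[\big(\operatorname{env}\Psi(G,\cdot)\big)(Y)-\tfrac12\|Y\|^2\Big].$$
The maximizer is unique, so $\Phi$ is equivariant. On $\mathcal K_n$, the function $\Psi(G,\cdot)$ is linear and $\Phi(G)=h(G)$.

By strong concavity, changing the objective by at most $\delta$ everywhere moves the maximizer by at most $2\sqrt\delta$ in $\ell^2(\mu)$. For fixed $W$, the objective is uniformly continuous in $(\mu,X)$ with respect to the supremum norm. Since $|\Phi|\le1$, it follows that $M^{1/2}\Phi$ is uniformly continuous. So $\Phi$ is mass-stable.

Given a collapse, put $\underline u=\Psi(\underline G,\cdot)$ and $u=\underline u\circ J^\downarrow$. Composing affine majorants with $J^\downarrow$ and $J^\uparrow$ gives
$$\operatorname{env}u\le(\operatorname{env}\underline u)\circ J^\downarrow,\qquad(\operatorname{env}u)\circ J^\uparrow\ge\operatorname{env}\underline u.$$
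The map $J^\downarrow$ is a contraction and $J^\uparrow$ is an isometry. Hence $\operatorname{env}u-\frac12\|\cdot\|^2$ is maximized at $J^\uparrow\Phi(\underline G)$.

By (8), $u$ differs from $\Psi(G,\cdot)$ by at most $\delta(a,b)$. Therefore
$$\|\Phi(G)-J^\uparrow\Phi(\underline G)\|\le2\sqrt{\delta(a,b)}.$$
This proves Theorem 4.1. ∎

### D.4 Proof of Corollary 4.2

The upper bound follows from (8) with linear $\omega$, since $(2/S-1)_+\le(2-S)_+$ for $S\ge1$.

For the lower bound, let $h(W_1,\mu,X)\ne h(W_2,\mu,X)$. By continuity, we may assume that all off-diagonal entries of $W_1$ and $W_2$ are positive. Each is joined to their entrywise minimum by finitely many steps of the form $W\le W'\le2W$ inside $\mathcal K_n$. On one of these steps, $h$ changes by some $\gamma>0$. Every extension of $h$ therefore has $\sigma\ge\gamma$, and Theorem 3.3 gives $c_h=\gamma/22$. ∎

## E Proof of Theorem 5.1

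**Part (a):** Let $m=\lfloor1/(1-S)\rfloor$ and $\rho=1+1/m$, so that $\rho S<1$. Suppose first that $W\le W'\le\rho W$.

Subdivide each oriented edge $e=(u,v)$ by a node with feature $X_u$ and mass $\eta W_e$, taking this mass from $u$. Join the new node to $u$ with weight $W_e$ and to $v$ with weight $W'_e$.

Collapsing all first halves of edges gives exactly $(W',\mu,X)$. Collapsing all second halves gives a graph that does not depend on $W'$. By (3) and (4), both collapses have $b\ge1/\eta$ and $a\le\rho/\eta+O(1)$. Their separation therefore exceeds $S$ for small $\eta$.

Now repeat the construction with $W$ in place of $W'$. This links $(W,\mu,X)$ and $(W',\mu,X)$ by four such collapses, with $b\to\infty$ as $\eta\to0$. Their outputs thus differ by at most $4\varepsilon_\Psi(S)$. Linear interpolation joins any $W\le W'\le2W$ in $m\le1/(1-S)$ steps of this kind.

**Part (b):** On $\mathcal K_n$ we have $\|\Delta\|\le2n^2$. Put $\Lambda=3n^2$, and define the *margin* of a collapse as $b/\max(a,\Lambda)$. The margin of a chain of collapses is the least margin of its steps, or $\infty$ for the empty chain.

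*Uniqueness of endpoints.* Fix $s>1$. Let $G\to G_1$ and $G\to G_2$ be distinct collapses of margin at least $s$, with $a_1\le a_2$.

Suppose a cluster $C$ of the second collapse meets two clusters of the first. Choose $f\ne0$ supported on $C$, with mean zero and constant on the intersections of $C$ with clusters of the first collapse. Every edge in $C$ on which $f$ varies is regular for the first collapse. Hence $b_2\|f\|^2\le a_1\|f\|^2$, contradicting $b_2>a_2\ge a_1$.

So the second partition refines the first, and $G_2\to G_1$ is a collapse. Its Rayleigh quotients are restrictions of those of $G\to G_1$, so its margin is at least $s$. By induction on the number of nodes, as in Newman (1942), all maximal chains of margin at least $s$ starting at $G$ end at the same graph.

*The model.* Work coordinatewise and add a constant so that $h\ge0$. Multiply the extension from Appendix D.2 by a continuous cutoff in $\|\Delta\|$. This gives a continuous model $\tilde h\ge0$ that equals $h$ on $\mathcal K_n$ and vanishes when $\|\Delta\|\ge\Lambda$.

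Let $\chi$ be continuous and non-decreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[S,\infty]$. Define
$$\Psi(G)=\max_{\text{chains }G\to\cdots\to G'}\chi(\text{margin})\,\tilde h(G').$$
On a fixed node set this is a maximum over finitely many sequences of partitions. Each term is continuous if we set $b=0$ when a cluster is disconnected. So $\Psi$ is continuous. Since $b\le\|\Delta\|$, a graph with $\|\Delta\|<\Lambda$ has no collapse of margin above one. In particular, $\Psi=h$ on $\mathcal K_n$.

*Consistency.* Let $G\to\underline G$ have margin at least $S$. Prepending this collapse to chains from $\underline G$ shows $\Psi(G)\ge\Psi(\underline G)$.

Conversely, suppose a chain from $G$ to $G'$ contributes a positive value. Then its margin $s$ exceeds one, and $G'$ has no collapse of margin above one. By uniqueness of endpoints, $G'$ is also reached from $\underline G$ by a chain of margin at least $\min(s,S)$. Since $\chi(\min(s,S))=\chi(s)$, we get $\Psi(\underline G)\ge\Psi(G)$.

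The error is therefore zero whenever $b\ge S\max(a,\Lambda)$, and $\Psi$ is $S$-consistent. ∎
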